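# A Huygens principle for path-following and semismooth Newton methods in the two membranes problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The global behaviour of the semismooth Newton method for two membranes in contact is studied in function space, with zero multiplier shift and nondecreasing penalty parameters $\gamma_k$. A prescribed sequence $\gamma_k\to\infty$ gives convergence for all bounded loads and continuous boundary data if and only if $\sum_k\gamma_k^{-1/2}\log\gamma_k=\infty$. Path-following with one Newton step per geometric parameter update can converge to a wrong limit, even for smooth data. The reason is that the active set retreats at finite speed. For continuous loads, a positive boundary gap and a non-penetrating start, we identify the scaling limit of the iterates as a front evolution with speed at most one, apart from countably many additive constants in the load and countably many times. This yields the number of iterations needed for a generic fixed tolerance, including the leading constant. The primal-dual active set method on a uniform grid obeys the same law, with the Euclidean norm replaced by the $\ell^1$ norm.

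**Keywords:** Two membranes problem; Semismooth Newton method; Path-following; Active set method; Front propagation

## 1 Introduction

When two elastic membranes are pressed together, their contact zone is one of the unknowns [2]. A semismooth Newton method finds it by penalizing penetration and solving a sequence of linear problems. For a fixed penalty parameter $\gamma$, such methods converge monotonically and locally superlinearly [3], and they are closely related to primal-dual active set methods [4]. Path-following methods increase $\gamma$ after an inner Newton loop has come close enough to the regularized solution [5, 6].

Zhang, Yan and Ran [1] applied these ideas to two membranes. They proved convergence for fixed $\gamma$. They also proposed, without a convergence proof, a path-following method that multiplies $\gamma$ by at least a fixed factor after every single Newton step. In their experiment, finer meshes need more iterations. Growth of the iteration count and the slow, layerwise release of the active set are known for discrete obstacle problems; see Witte and Reisinger [7] and Papadopoulos and Hintermüller [8].

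These observations leave two questions open. How fast may the parameter be increased? What determines the number of steps for a given problem? We answer both by showing that one Newton step moves the boundary of the active set by about

$$\frac{\log\gamma}{2\sqrt{\kappa\gamma}},\qquad \kappa=\frac1{\mu_1}+\frac1{\mu_2},$$

where $\mu_1,\mu_2$ are the tensions. This holds wherever the membranes are pressed together and meet at a positive angle. To leading order, the distance depends on neither the load nor the angle. It provides a clock for the iteration, and convergence for all data requires the clock to run forever. Measured by this clock, the iterates have a scaling limit for generic data. We are not aware of an earlier necessary and sufficient condition on the parameters, or of an earlier scaling limit for these iterations.

The monotonicity argument below comes from [3]. The passage to the limit follows the philosophy of Barles and Souganidis [9]. We use sup-convolutions as Caffarelli [10] and Kim [11] did for other free boundary problems, and the nondegeneracy argument for the obstacle problem [12].

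Section 2 states the results, and Sect. 3 reduces the problem to the gap between the membranes. Section 4 estimates one Newton step, and Sect. 5 treats path-following. The scaling limit is proved in Sect. 6, and Sect. 7 gives an explicit example.

## 2 Problem setting and main results

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded convex domain with boundary $\Gamma$. Let $\mu_1,\mu_2>0$ and $f_1,f_2\in L^\infty(\Omega)$, and let $g\ge0$ be the trace of a function in $C(\overline\Omega)\cap H^1(\Omega)$. The two membranes problem is

$$-\mu_1\Delta u_1-\lambda=f_1,\quad-\mu_2\Delta u_2+\lambda=f_2\ \text{ in }\Omega,\qquad u_1=g,\quad u_2=0\ \text{ on }\Gamma,\tag{2.1}$$

$$u_1-u_2\ge0,\qquad\lambda\ge0,\qquad(u_1-u_2)\lambda=0\quad\text{in }\Omega.\tag{2.2}$$

It has a unique solution, with $u_i^*\in C(\overline\Omega)\cap H^1(\Omega)$ and $\lambda^*\in L^\infty(\Omega)$ [2, 14].

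**Algorithm 1.** Choose a starting pair $(u_1^0,u_2^0)$ and parameters $0<\gamma_0\le\gamma_1\le\cdots$. For $k=0,1,\dots$:

1. Set $\mathcal A_{k+1}=\{u_1^k<u_2^k\}$ and $\mathcal I_{k+1}=\Omega\setminus\mathcal A_{k+1}$.
2. Solve (2.1) for $(u_1^{k+1},u_2^{k+1})$ with $\lambda=-\gamma_k\chi_{\mathcal A_{k+1}}(u_1^{k+1}-u_2^{k+1})$.

For the shift $\bar\lambda=0$, this contains both algorithms of [1]. The first has constant $\gamma_k$. The second uses an adaptive rule that enforces

$$\gamma_{k+1}\ge\tau\gamma_k\quad\text{with a fixed }\tau>1.\tag{2.3}$$

We write

$$w^k=u_1^k-u_2^k,\qquad w^*=u_1^*-u_2^*,\qquad F=\frac{f_1}{\mu_1}-\frac{f_2}{\mu_2},$$

$$\alpha_k=\kappa\gamma_k,\qquad\ell_k=\frac{\log\alpha_k}{2\sqrt{\alpha_k}},\qquad t_k=\sum_{i<k}\ell_i .$$

The unconstrained gap $\hat w$ solves $-\Delta\hat w=F$ with $\hat w=g$ on $\Gamma$. A start is *admissible* if $w^0\ge0$. In that case $w^1=\hat w$.

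**Theorem 2.1.** *Let $(\gamma_k)$ be a prescribed nondecreasing sequence tending to infinity. The iterates of Algorithm 1 converge to $(u_1^*,u_2^*)$ for all data as above and all starts if and only if*

$$\sum_k\frac{\log\gamma_k}{\sqrt{\gamma_k}}=\infty.\tag{2.4}$$

*The convergence is then uniform and strong in $H^1(\Omega)$.*

Thus growth like $k^p$, $p>0$, is safe exactly when $p\le2$. Growth like $k^2(\log k)^q$ is safe exactly when $q\le4$. The next theorem describes the failure and also covers adaptive rules.

**Theorem 2.2.** *Assume $F\le-c<0$ in $\Omega$. Fix $\tau>1$ and a compact set $E\subset\Omega$. Then $w^k<0$ on $E$ for all $k\ge1$ in each of the following cases.*

*(i) $E\subset\{\hat w<0\}$, the start is admissible, (2.3) holds, and $\gamma_0$ is sufficiently large.*

*In the other two cases, let $p\ge0$, $p\not\equiv0$, be smooth and supported in the interior of the contact set. Replace the loads by $f_1-\Lambda p$ and $f_2+\Lambda p$, which leaves $u_1^*,u_2^*$ unchanged.*

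*(ii) The start is admissible, (2.3) holds, and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is independent of the parameter sequence, including $\gamma_0$.*

*(iii) The sequence tends to infinity and violates (2.4), and $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is independent of the start.*

If $E$ meets $\{w^*>0\}$, the method therefore misses the solution. Such a set exists in (i) whenever $w^*\not\equiv0$ and $\hat w$ is negative somewhere, because then $w^*>\hat w$ in $\Omega$.

We now define the limit evolution. Assume that $F\in C(\overline\Omega)$ and $g>0$ on $\Gamma$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$, and let $K^\delta$ be the closed $\delta$-neighbourhood of $K$ in this norm. Balls $B_r(y)$, the symbol $|\cdot|$ and distances are Euclidean unless stated otherwise.

**Definition 2.1.** A *subsolution* is a bounded function $v\ge0$ with $\operatorname{ess\,limsup}_{x\to\xi}v(x)\le g(\xi)$ for all $\xi\in\Gamma$ and

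$$-\Delta v\le F^+-F^-\chi_{\{v>0\}}\quad\text{in the sense of distributions}.\tag{2.5}$$

Put $K_0=\{\hat w\ge0\}\cup\{F\ge0\}\subset\overline\Omega$ and $K(v)=K_0\cup\operatorname{supp}v$. A *subflow* is a family $(v_t)_{t\ge0}$ of subsolutions such that

$$K(v_0)=K_0,\qquad K(v_t)\subset K(v_s)^{t-s}\quad(0\le s\le t).$$

The *front evolution* $W_F(t)$ is the essential supremum of $v_t$ over all subflows.

So $W_F(t)$ is the largest gap that can be opened in time $t$ when the separated region spreads with speed at most one. It is nondecreasing in $F$, and also in $t$, since subflows can be delayed. Formally, the normal velocity $\nu$ of its free boundary satisfies $0\le\nu\le1$ and $(1-\nu)|\nabla W_F|=0$.

We also consider the method without regularization on the grid $\Omega\cap h\mathbb Z^n$. Let $\Delta_h$ be the $(2n+1)$-point Laplacian. Nodes outside $\Omega$ carry the values of a fixed continuous extension of $g$. Grid functions are identified with piecewise constant functions.

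**Algorithm 2.** Set $\mathcal A_1=\emptyset$. For $k=1,2,\dots$:

1. Solve $w_h^k=0$ on $\mathcal A_k$ and $-\Delta_hw_h^k=F$ on the remaining nodes $\mathcal I_k$.
2. If $k=1$, set $\mathcal A_2=\{w_h^1<0\}$. Otherwise set $\mathcal A_{k+1}=\{x\in\mathcal A_k:-\Delta_hw_h^k>F\}$.

This is the primal-dual active set method [4] for the gap, started from the empty active set.

**Theorem 2.3.** *Let $F\in C(\overline\Omega)$, $g>0$ on $\Gamma$, and $t>0$. Consider either of the following sequences.*

*(N) $w_j$ is the $k_j$-th iterate of a run of Algorithm 1 with admissible start, where $\gamma_0\to\infty$ and $t_{k_j}\to t$ as $j\to\infty$. The norm is Euclidean.*

*(G) $w_j=w_{h_j}^{k_j}$ comes from Algorithm 2, where $h_j\to0$ and $k_jh_j\to t$. The norm is the $\ell^1$ norm.*

*Then the following hold.*

*(a) The sequence is relatively compact in $L^2(\Omega)$, and every accumulation point $V$ satisfies*

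$$W_{F-a}(t-\varepsilon)\le V\le W_F(t+\varepsilon)\qquad(a>0,\ 0<\varepsilon<t).$$

*(b) $W_F(s)\to w^*$ in $L^2(\Omega)$ as $s\to\infty$.*

*(c) There is an at most countable set $\mathcal N\subset\mathbb R$ with the following property. If the load is $F+\theta$ with $\theta\notin\mathcal N$, then $w_j\to W_{F+\theta}(t)$ in $L^2(\Omega)$ whenever $W_{F+\theta}$ is $L^2$-continuous at $t$. This excludes at most countably many $t$.*

In case (N), the limit depends on the parameters only through the clock $t_k$.

**Corollary 2.1.** *Take data as in Theorem 2.3(c), with front evolution $W$ and exact gap $w^*$. Let $T_2(\varepsilon)$ and $T_1(\varepsilon)$ be the finite times $\inf\{t:\|w^*-W(t)\|_{L^2}<\varepsilon\}$ for the Euclidean norm and the $\ell^1$ norm. For all but countably many $\varepsilon>0$, the first index $k\ge1$ with $L^2$ error at most $\varepsilon$ is*

$$\bigl(2T_2(\varepsilon)+o(1)\bigr)\frac{\sqrt{\kappa\gamma}}{\log\gamma}\qquad(\gamma\to\infty)$$

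*for Algorithm 1 with constant parameter $\gamma$ and admissible start. For Algorithm 2 it is $(T_1(\varepsilon)+o(1))/h$ as $h\to0$. If the load is negative on $\overline\Omega$ and $\hat w$ is negative somewhere, both times are positive for small $\varepsilon$.*

## 3 Equivalent reformulations

For $k\ge1$, adding the equations (2.1) shows that $\mu_1u_1^k+\mu_2u_2^k=\mu_1u_1^*+\mu_2u_2^*$. Only the gap has to be studied. It satisfies $-\Delta w^*=F+\kappa\lambda^*$ and

$$-\Delta w^{k+1}+\alpha_k\chi_{\mathcal A_{k+1}}w^{k+1}=F\ \text{ in }\Omega,\qquad w^{k+1}=g\ \text{ on }\Gamma.\tag{3.1}$$

In particular, $w^{k+1}\in C(\overline\Omega)$. Put $L=1+\|F\|_\infty$, and let $R_\alpha=(\alpha-\Delta)^{-1}$ with zero boundary values.

**Proposition 3.1.** *For $k\ge1$ we have $w^k\le w^{k+1}\le w^*$ and*

$$(\alpha_k-\Delta)w^{k+1}\ge F,\qquad\alpha_kw^{k+1}\ge\alpha_kR_{\alpha_k}F\ge-L,\qquad-\Delta w^{k+1}\le2L.\tag{3.2}$$

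*The sequence $(w^k)$ converges strongly in $H^1(\Omega)$.*

*Proof.* For $k\ge0$,

$$(-\Delta+\alpha_k\chi_{\mathcal A_{k+1}})(w^*-w^{k+1})=\kappa\lambda^*+\alpha_k\chi_{\mathcal A_{k+1}}w^*\ge0,\tag{3.3}$$

so $w^{k+1}\le w^*$. For $k\ge1$,

$$\alpha_k\chi_{\mathcal A_{k+1}}w^k=\alpha_k\min(w^k,0)\le\alpha_{k-1}\chi_{\mathcal A_k}w^k.$$

The maximum principle for (3.1) gives $w^k\le w^{k+1}$. Hence $w^{k+1}\ge0$ on $\mathcal I_{k+1}$, which yields the first inequality in (3.2). The second follows by the maximum principle, and the third then follows from (3.1).

Let $-\Delta\omega=2L$ with $\omega=g$ on $\Gamma$. The functions $z_k=\omega-w^k\in H_0^1(\Omega)$, $k\ge2$, are superharmonic and decrease with $k$. For $m>k$,

$$\|\nabla z_k\|_{L^2}^2-\|\nabla z_m\|_{L^2}^2-\|\nabla(z_k-z_m)\|_{L^2}^2=2\int_\Omega\nabla z_m\cdot\nabla(z_k-z_m)\,dx\ge0 .$$

They therefore form a Cauchy sequence. ∎

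The next lemma says that a wrong limit must leave its contact set at a positive angle somewhere.

**Lemma 3.1.** *Let $P\subset\Omega$ be open, with $F\le0$ a.e. in $Z=\Omega\setminus P$. Let $V\ge0$ vanish on $Z$ and be a continuous solution of $-\Delta V=F$ in $P$. Suppose that $\zeta\le V\le w^*$ for some $\zeta\in C(\overline\Omega)$ with boundary values $g$. Assume also:*

*(H) If $B_r(y)\subset P$, $\overline B_{2r}(y)\subset\Omega$ and $V\ge\sigma(r-|x-y|)$ in $B_r(y)$ for some $\sigma>0$, then $\overline B_r(y)\subset P$.*

*Then $V=w^*$.*

*Proof.* Let $y\in P$ and $r=\operatorname{dist}(y,Z)<\operatorname{dist}(y,\Gamma)/2$. In $B_r(y)$, write $V=H+G$, where $G$ is the Green potential of $F$ and $H\ge0$ is harmonic. Then $|G|\le Lr(r-|x-y|)$, and Harnack's inequality gives

$$H(x)\ge2^{1-n}H(y)\,\frac{r-|x-y|}r.$$

If $V(y)>(2^n+1)Lr^2$, it follows that $V\ge Lr(r-|x-y|)$, which contradicts (H). Hence, locally in $\Omega$ and near $Z$,

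$$V\le C\operatorname{dist}(\cdot,Z)^2,\qquad|\nabla V|\le C\operatorname{dist}(\cdot,Z).$$

The second bound follows from the first by the interior gradient estimate. In particular, $V$ is locally Lipschitz.

Let $\varphi\in C_c^\infty(\Omega)$. Test the equation with $\varphi$ times a Lipschitz cutoff that rises from $0$ to $1$ in the layer $\{\varepsilon<\operatorname{dist}(\cdot,Z)<2\varepsilon\}$. The term containing the gradient of the cutoff is bounded by a constant times the measure of this layer, which tends to zero. Therefore $-\Delta V=F\chi_P\ge F$ in $\Omega$. This is trivially true if $Z$ is empty.

On the open set $\{w^*>V\}$ we have $-\Delta w^*=F$. There $w^*-V$ is subharmonic with zero boundary values, so the set is empty. ∎

We use Kato's inequality in the following form [13, Ch. 6]. If $v_i,h_i\in L^1_{\rm loc}$ and $-\Delta v_i\le h_i$, then

$$-\Delta\max(v_1,v_2)\le h_1\chi_{\{v_1>v_2\}}+h_2\chi_{\{v_1\le v_2\}}.$$

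**Lemma 3.2.** *For nonnegative functions, (2.5) is preserved by uniformly bounded a.e. limits and countable suprema. Suppose that a bounded $v\ge0$ satisfies (2.5) in an open set $G\subset\Omega$. Let $V\ge0$ be continuous with $-\Delta V\ge F$ in $G$. If $\operatorname{ess\,limsup}(v-V)\le0$ at every point of $\partial G$, then $v\le V$ a.e. in $G$. In particular, every subsolution lies below $w^*$.*

*Proof.* Fatou's lemma gives the assertion on limits, and Kato's inequality gives it for finite maxima. Finally, $-\Delta(v-V)\le F^-\chi_{\{v=0\}}$, and the right side vanishes where $v>V$. Thus $(v-V)^+$ is subharmonic. ∎

## 4 Semismooth Newton method

We first show that one step cannot move the front much farther than $\ell_k$.

**Lemma 4.1.** *Let $d,c,\eta,M>0$ and $w^*\le M$. There is $\bar\alpha=\bar\alpha(n,d,c,\eta,M)$ with the following property. Suppose that $\alpha_k\ge\bar\alpha$, $r\ge d$, $B_{r+d}(y)\subset\Omega$ and $F\le-c$ in this ball. If $B_r(y)\subset\mathcal A_{k+1}$, then*

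$$w^{k+1}<0\quad\text{in }B_{r-(1+\eta)\ell_k}(y).$$

*Proof.* Write $\alpha=\alpha_k$ and $s=|x-y|$. Let $\Phi(\rho)$ be the mean of $e^{\rho\xi_1}$ over the unit sphere. Then $(\alpha-\Delta)\Phi(\sqrt\alpha\,s)=0$, and $\Phi'/\Phi$ increases from $0$ to $1$. With $A=4nM/d$, define

$$Y(s)=\begin{cases}\dfrac A{\sqrt\alpha}\,\dfrac{\Phi(\sqrt\alpha\,s)}{\Phi(\sqrt\alpha\,r)}-\dfrac c\alpha,&s\le r,\\[2ex] Y(r)+M\,\dfrac{1-e^{-n(s-r)/d}}{1-e^{-n}},&r<s\le r+d.\end{cases}$$

In the inner ball, $(\alpha-\Delta)Y=-c\ge F$. For large $\alpha$, the function $Y$ is nonnegative and superharmonic in the annulus, and $Y\ge M$ on the outer sphere. Moreover,

$$Y'(r-)\ge A/2=2nM/d\ge Y'(r+).$$

Thus $Y$ is a weak supersolution of (3.1), and $w^{k+1}\le Y$.

Put $\vartheta=(\Phi'/\Phi)(\sqrt\alpha\,d/2)$, and take $\alpha$ so large that $(1+\eta)\ell_k\le d/2$. For $s\le r-(1+\eta)\ell_k$,

$$Y(s)\le A\,\alpha^{-1/2-\vartheta(1+\eta)/2}-c\,\alpha^{-1}.$$

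Since $\vartheta\to1$, this is negative for large $\alpha$. ∎

The opposite estimate uses a barrier that can be slid along with the front. For $\sigma,r>0$, put

$$C_0=L+\frac{n\sigma}r,\qquad b=b(\sigma,r)=\min\Bigl\{\frac r4,\frac\sigma{8C_0}\Bigr\},\qquad\phi(s)=\frac{\sigma s}4+C_0s^2 .$$

On $[0,b]$ we have $\phi'\le\sigma/2$. Hence, for $3r/4\le\rho\le r$,

$$\phi(b)\le\tfrac38\sigma b,\qquad\Delta\bigl[\phi(\rho-|x-z|)\bigr]\ge2L\quad\text{for }\rho-b\le|x-z|\le\rho.\tag{4.1}$$

**Lemma 4.2.** *Let $\sigma,r>0$ and $0<\eta<1$. There is $\bar\alpha=\bar\alpha(n,L,\sigma,r,\eta)$ with the following property. Suppose that $k\ge1$, $\alpha_k\ge\bar\alpha$, $\overline B_{2r}(y)\subset\Omega$ and $w^k\ge\frac38\sigma b$ on $\overline B_{r-b/2}(y)$. If $|z-y|\le b/2$ and $w^k\ge0$ in $B_r(z)$, then*

$$w^{k+1}>0\quad\text{in }B_{r+(1-\eta)\ell_k}(z).$$

*Proof.* Write $\alpha=\alpha_k$, $\ell=\ell_k$ and $s=|x-z|$. In $B_r(z)$ we have $w^{k+1}\ge0$ and $-\Delta w^{k+1}=F$. On $\overline B_{r-b}(z)$ we have $w^{k+1}\ge\frac38\sigma b$. By (4.1) and comparison,

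$$w^{k+1}\ge\phi(r-s)\ge\tfrac\sigma4(r-s)\qquad(r-b\le s\le r).$$

By (3.2), $H=w^{k+1}+L/\alpha$ satisfies $H\ge0$ and $(\alpha-\Delta)H\ge0$ in $\Omega$. Put $r_1=r-\alpha^{-1/2}$ and $\beta=\sqrt\alpha+2n/r$. For $s\ge r/2$ we have $(\alpha-\Delta)e^{-\beta s}\le0$. For large $\alpha$, comparison in $r_1<s<r_1+\ell$ therefore gives

$$H\ge\frac\sigma{4\sqrt\alpha}\bigl(e^{-\beta(s-r_1)}-e^{-\beta\ell}\bigr).$$

For $r_1\le s\le r+(1-\eta)\ell$ and large $\alpha$, the right side is at least

$$\frac\sigma{4\alpha}\bigl(e^{-2}\alpha^{\eta/2}-1\bigr)>\frac L\alpha .\qquad∎$$

The hypothesis on $\overline B_{r-b/2}(y)$ persists because the iterates increase. The lemma can thus be applied repeatedly. At step $k$, the centre $z$ may be moved by $(1-\eta)\ell_k$, as long as $|z-y|\le b/2$.

## 5 Path-following method

*Proof of Theorem 2.2.* In case (i), choose $d>0$ such that $B_{3d}(y)\subset\{\hat w<0\}$ for all $y\in E$. In the other cases, take $d=\operatorname{dist}(E,\Gamma)/3$. Let $\bar\alpha\ge e^2$ be given by Lemma 4.1 with $\eta=1$. It does not depend on $\Lambda$. Enlarge it so that

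$$\sum_{k:\ \alpha_k>\bar\alpha}2\ell_k\le d.\tag{5.1}$$

This can be done simultaneously for all sequences satisfying (2.3), since $\alpha^{-1/2}\log\alpha$ decreases for $\alpha\ge e^2$. In case (iii), require also $\bar\alpha\ge\alpha_0$.

Let $m$ be the first index $k\ge1$ with $\alpha_k>\bar\alpha$. We claim that

$$w^m<0\quad\text{in }B_{2d}(y)\quad\text{for all }y\in E.\tag{5.2}$$

In case (i), take $\alpha_0>\bar\alpha$. Then $m=1$ and $w^1=\hat w$, so (5.2) holds.

In the other cases, either $\alpha_{m-1}\le\bar\alpha$ or $\mathcal A_m=\emptyset$. The contact force for the modified loads is at least $\Lambda p$. Hence (3.3) gives $(\bar\alpha-\Delta)(w^*-w^m)\ge\kappa\Lambda p$, that is,

$$w^m\le w^*-\kappa\Lambda R_{\bar\alpha}p.$$

Since $R_{\bar\alpha}p$ is continuous and positive in $\Omega$, (5.2) follows for large $\Lambda$.

Now apply Lemma 4.1 for $k=m,m+1,\dots$. By (5.1), the radii of the balls in (5.2) never fall below $d$. The indices $1\le k<m$ are covered by monotonicity. ∎

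*Proof of Theorem 2.1.* Assume (2.4). Put $V=\lim w^k$ and $P=\Omega\cap\bigcup_{k\ge1}\{w^k>0\}$. By (3.2), $V\ge0$, so $V=0$ in $\Omega\setminus P$. Every compact subset of $P$ is eventually inactive. Thus $-\Delta V=F$ in $P$, and the convergence is locally uniform there. Outside $P$ we have $\alpha_kR_{\alpha_k}F\le0$. Since $\alpha R_\alpha F\to F$ in $L^2(\Omega)$, it follows that $F\le0$ a.e. outside $P$.

To verify (H), let $B_r(y)$ and $\sigma$ be as in that condition. Choose $\rho<r$ with $\rho+b(\sigma,\rho)/2>r$. For large $k$,

$$w^k\ge\sigma(\rho-|x-y|)\quad\text{on }\overline B_\rho(y).$$

Apply Lemma 4.2 repeatedly, with radius $\rho$ and $\eta=1/2$. Because $\sum\ell_k=\infty$, every centre $z$ with $|z-y|\le b/2$ is reached in finitely many steps. Hence $B_{\rho+b/2}(y)\subset P$, which proves (H).

Lemma 3.1 with $\zeta=w^1$ gives $V=w^*$. The convergence is uniform by Dini's theorem and strong in $H^1$ by Proposition 3.1.

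Conversely, suppose that (2.4) fails. Take constant loads with $F=-1$ and a small constant $g>0$. The contact set contains every $y$ with $\operatorname{dist}(y,\Gamma)^2\ge2ng$, because $|x-y|^2/(2n)$ is then an upper barrier for $w^*$. Theorem 2.2(iii) provides smooth loads for which no start leads to the solution. ∎

## 6 Scaling limit of the iterations

We work under the assumptions of Theorem 2.3.

For Algorithm 2, the discrete maximum principle shows that $w_h^k$ increases with $k$. It also gives $w_h^k\ge0$ for $k\ge2$ and small $h$. For such $k$, the discrete form of (2.5) holds at every node, and an active node $x$ stays active exactly when

$$h^{-2}\sum_{|x'-x|=h}w_h^k(x')+F(x)<0.\tag{6.1}$$

We use three classical properties of $\Delta_h$; see [9, 15].

- On a convex domain, solutions of the discrete Dirichlet problem with continuous data converge uniformly.
- Bounded grid functions with bounded discrete Laplacian are uniformly Lipschitz on compact subsets.
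- On a ball, a nonnegative discrete subharmonic function is bounded by a constant times its mean over the doubled ball.

In case (N), keep the parameter constant after step $k_j$, so that each clock tends to infinity. For rational $s>0$, let $w_j(s)$ be the first iterate of the $j$-th run whose clock, $t_k$ or $kh_j$, is at least $s$.

These functions are uniformly bounded, and their Laplacians, or discrete Laplacians, are uniformly bounded below. Caccioppoli's inequality makes them relatively compact in $L^2(\Omega)$. The same applies to $(w_j)$. Along a subsequence,

$$w_j(s)\to V(s)\quad\text{in }L^2(\Omega)\text{ and a.e., for every rational }s>0.$$

Put $V(0)=0$. Let $P(s)$ be the set of points of $\Omega$ with a neighbourhood that is inactive in the computation of $w_j(s)$ for all large $j$. The open sets $P(s)$ and the functions $V(s)$ increase with $s$. Below, the arguments of $V$ and $P$ are always rational.

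**Proposition 6.1.** *In both cases (N) and (G), the following hold.*

*(P1) For $s>0$, $V(s)$ is a subsolution and $V(s)\ge\hat w$. The set $P(s)$ contains all points of $\Omega$ where $\hat w>0$ or $F>0$. In $P(s)$ the convergence is locally uniform and $-\Delta V(s)=F$.*

*(P2) $K(V(s'))\subset K(V(s))^{s'-s}$ for $0\le s<s'$.*

*(P3) Let $\overline B_{2r}(y)\subset\Omega$, $\overline B_r(y)\subset P(s)$ and $V(s)\ge\sigma(r-|x-y|)$ in $B_r(y)$. Then $B_r(z)\subset P(s')$ whenever*

$$\|z-y\|<\min\{b(\sigma,r)/2,\ s'-s\}.$$

*Proof in case (N).* By Kato's inequality, $(w^k)^+$ satisfies (2.5). The negative parts tend to zero by (3.2), and $\hat w\le w^k\le w^*$. Since $F$ is continuous, $\alpha R_\alpha F\to F$ locally uniformly. Together with (3.2), Lemma 3.2 and interior estimates, this proves (P1).

For (P2), let $y\in\overline\Omega$ lie outside $K(V(s))^{s'-s}$. Some closed ball $B$ about $y$, of radius greater than $s'-s$, misses $K(V(s))$. It lies in $\Omega$ because $\Gamma\subset K_0$, and $F\le-c<0$ on it. We claim that $w_j(s)<0$ on every smaller concentric ball for large $j$. For $s=0$ we use the first iterate $\hat w$, which is negative on $B$.

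For $s>0$, the functions $w_j(s)^+$ are subharmonic in $B$ and tend to zero in $L^2(B)$. They therefore tend to zero locally uniformly. If $w_j(s)(x)>0$, the maximum principle applied to $w_j(s)-c|\cdot-x|^2/(2n)$ in $\{w_j(s)>0\}$ gives

$$\max_{\overline B_\rho(x)}w_j(s)\ge\frac{c\rho^2}{2n}\qquad\text{whenever }B_\rho(x)\subset B.$$

Hence $w_j(s)\le0$ on every smaller ball for large $j$. The strong maximum principle for (3.1) makes the inequality strict, which proves the claim.

Now apply Lemma 4.1 repeatedly, with small $d$ and $\eta$. Up to time $s'$, the radius decreases by at most $(1+\eta)(s'-s)+o(1)$. So $V(s')=0$ near $y$, which proves (P2).

For (P3), note that $V(s)\ge\sigma b/2$ on $\overline B_{r-b/2}(y)$. Lemma 4.2 thus applies to $w_j(s)$ for large $j$. Sliding the centre from $y$ to $z$ takes time at most $|z-y|/(1-\eta)+o(1)$. This is less than $s'-s$ for small $\eta$.

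*Proof in case (G).* We have $w_h^1\le w_h^k\le\omega_h$, where $-\Delta_h\omega_h=L$ with boundary values $g$. Both bounds converge uniformly. By (6.1), nodes with $F\ge0$ are inactive from the third step on. Passing to the limit in the discrete form of (2.5) gives (P1).

For (P2), choose $B$ as before, now an $\ell^1$ ball. If $s=0$, its nodes belong to $\mathcal A_2$ for small $h$. If $s>0$, then $w_j(s)\to0$ locally uniformly inside $B$. Suppose that a node $x$ in a smaller ball is inactive, and consider

$$w_j(s)-c|\cdot-x|^2/(4n).$$

This function is nonnegative at $x$, negative at active nodes, and strictly discrete subharmonic at inactive nodes. Its maximum over a small ball of fixed radius about $x$ is therefore attained at the discrete boundary. For large $j$, this contradicts the uniform convergence. So all nodes of the smaller ball are active.

By (6.1), an active node with $F<0$ stays active when all its neighbours are active. The $\ell^1$ ball thus loses at most $h$ in radius per step. This proves (P2).

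For (P3), we have $w_j(s)\ge\frac7{16}\sigma b$ at the nodes of $\overline B_{r-b/2}(y)$ for large $j$. Suppose that all nodes of $B_\rho(z')$ are inactive at this or a later step $k$, where $|z'-y|\le b/2$ and $3r/4\le\rho\le r$. For small $h$, (4.1) and the discrete maximum principle give

$$w_h^k\ge\phi(\rho-|x-z'|)\qquad(\rho-b<|x-z'|<\rho).$$

Hence $w_h^k>Lh^2$ at all nodes of $B_{\rho'}(z')$, where $\rho'=\rho-5Lh^2/\sigma$. By (6.1), all nodes of the balls $B_{\rho'}(z'\pm he_i)$ are inactive at the next step.

Start from $B_r(y)$. In at most $\|z-y\|/h$ steps, the centre comes within $O(h)$ of $z$, while the radius decreases by only $O(h)$. Every compact subset of $B_r(z)$ is therefore inactive at time $s'$ for large $j$. ∎

Property (P3) gives full speed only where the gap has positive slope, whereas a subflow may have zero slope on its free boundary. The next proof creates the missing slope from a small margin in the load.

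**Proposition 6.2.** *If $a>0$ and $(v_s)$ is a subflow for the load $F-a$, then $v_s\le V(q)$ a.e. whenever $q>s$.*

*Proof.* Let $\hat w_a$ be the unconstrained gap for $F-a$. In this proof, $K(v)$ refers to that load, so that

$$K(v)=\{\hat w_a\ge0\}\cup\{F\ge a\}\cup\operatorname{supp}v.$$

Write $D(x)=\operatorname{dist}(x,\Gamma)$, and choose a small $d>0$ with $\hat w_a>0$ on $\{D<4d\}$. This collar lies in every $P(q)$. Hence $|\nabla V(q)|\le C_1$ on $\{d\le D\le3d\}$, uniformly in $q$.

The function $\hat w$ is positive on the compact set $\{\hat w_a\ge0\}$. Choose $0<r<d/2$ so small that:

- $|F(x)-F(x')|\le a/2$ for $|x-x'|\le r$;
- $C_1r\le ad^2/(2n)$;
- $\hat w\ge ar^2$ within distance $r$ of $\{\hat w_a\ge0\}$.

Put $\sigma=ar/(4n)$ and $\delta=b(\sigma,r)/2$. We shall prove, for all $s\ge0$,

$$\overline B_r(y)\cap\Omega\subset P(q)\qquad\text{for all }y\in K(v_s)\text{ and all }q>s.\tag{6.2}$$

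This implies the proposition, by Lemma 3.2 in $G=P(q)$.

For $s=0$, (6.2) follows from (P1). Assume it for some $s$. It suffices to deduce it for $s<s'<s+\delta$. Fix $q>s$, and write $v=v_s$ and $V=V(q)$. As just noted, $v\le V$.

*Step 1: a margin near the boundary.* In the collar, Kato's inequality gives $-\Delta\max(v,\hat w_a)\le F-a$. The nonnegative function $U=V-\max(v,\hat w_a)$ thus satisfies $-\Delta U\ge a$ there. Comparison in balls of radius $d$ gives $V-v\ge ad^2/(2n)$ a.e. on $\{d\le D\le3d\}$. By the choice of $r$, for each $|e|<r$,

$$v(x+e)\le V(x)\qquad\text{for a.e. }x\text{ with }3d/2<D(x)<5d/2.\tag{6.3}$$

*Step 2: sup-convolution.* On $\{D>3d/2\}$, define

$$\tilde v(x)=\sup\{v(x+e):e\in\mathbb Q^n,\ |e|<r\}.$$

The right side of (2.5) is nondecreasing in the load. So each translate satisfies (2.5) with load $F-a/2$, and by Lemma 3.2 so does $\tilde v$.

Let $G=P(q)\cap\{D>2d\}$. By (6.2), $\tilde v$ vanishes near each point of $\partial G\cap\partial P(q)$. Near the rest of $\partial G$, (6.3) applies. Lemma 3.2 gives $\tilde v\le V$ in $G$.

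*Step 3: positive slope.* Let $y\in K(v)$ and $D(y)\ge3d$. Then $\overline B_r(y)\subset G$, and we claim that

$$V\ge\frac a{4n}\bigl(r^2-|x-y|^2\bigr)\ge\sigma(r-|x-y|)\quad\text{in }B_r(y).\tag{6.4}$$

If $\hat w_a(y)\ge0$, this follows from $V\ge\hat w\ge ar^2$. If $F(y)\ge a$, it follows from $V\ge0$ and $-\Delta V\ge a/2$.

If $y\in\operatorname{supp}v$, then $\{v>0\}$ has positive measure in every neighbourhood of $y$. The rational translates of a set of positive measure cover almost all of $\mathbb R^n$. Hence $\tilde v>0$ a.e. in $B_r(y)$. There we have $V-\tilde v\ge0$ and $-\Delta(V-\tilde v)\ge a/2$, which again gives (6.4).

*Step 4: advancing the front.* Let $q'>s'$, and choose $q>s$ with $q'-q>s'-s$. For $z\in K(v_{s'})$, there is $y\in K(v_s)$ with

$$\|z-y\|\le s'-s<\min\{\delta,q'-q\}.$$

If $D(y)\ge3d$, then (6.4) and (P3), applied to all centres near $z$, give $\overline B_r(z)\subset P(q')$. If $D(y)<3d$, then $\overline B_r(z)\cap\Omega$ lies in the collar, because $|\cdot|\le\|\cdot\|$ and $r+\delta<d$. This proves (6.2) for $s'$. ∎

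*Proof of Theorem 2.3.* (a) Start from a subsequence along which $w_j$ converges, and construct $V(q)$ along a further subsequence. By monotonicity, the limit of $w_j$ lies between $V(q)$ and $V(q')$ whenever $q<t<q'$. Proposition 6.2 gives the lower bound.

For the upper bound, put $v_0=0$ and $v_s=\sup_{q<s}V(q)$. By (P1), (P2) and Lemma 3.2, this is a subflow for $F$. Hence $V(q')\le W_F(t+\varepsilon)$ for $q'<t+\varepsilon$.

(b) Put $P=\bigcup_qP(q)$. Let $V_\infty=\lim_{q\to\infty}V(q)$ in $P$, and $V_\infty=0$ elsewhere. The convergence is locally uniform in $P$. By (P1), the hypotheses of Lemma 3.1 other than (H) hold with $\zeta=\hat w$.

Given a ball as in (H), choose $\rho<r$ with $\rho+b(\sigma,\rho)/(2\sqrt n)>r$. For large $q$, (P3) applies to $B_\rho(y)$ and yields $\overline B_r(y)\subset P$. Thus $V_\infty=w^*$. Since $V(q)\le W_F(q+1)\le w^*$, assertion (b) follows.

(c) For each rational $q>0$, the function $\theta\mapsto\int_\Omega W_{F+\theta}(q)\,dx$ is nondecreasing. Let $\mathcal N$ be the union of the sets of discontinuity of these functions. If $\theta\notin\mathcal N$, we may let $a\to0$ in (a). Every accumulation point then lies between $W_{F+\theta}(q)$ and $W_{F+\theta}(q')$ for all rational $q<t<q'$. At a continuity time, this determines it. Since $W_{F+\theta}$ is monotone and bounded, it has at most countably many discontinuities. ∎

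*Proof of Corollary 2.1.* The function $e(t)=\|w^*-W(t)\|_{L^2}$ is nonincreasing and tends to zero. Exclude the countably many values that it takes on intervals. Then $e(t)>\varepsilon$ for $t<T(\varepsilon)$, and $e(t)<\varepsilon$ for $t>T(\varepsilon)$.

Apply Theorem 2.3(c) at continuity times on either side of $T(\varepsilon)$. At a later time, the tolerance is eventually met. Up to an earlier time $t$, monotonicity bounds all errors from below by $\|(w^*-w_j)^+\|_{L^2}$, which tends to $e(t)>\varepsilon$. So the clock at the stopping index tends to $T(\varepsilon)$, and both formulas follow.

Finally, suppose that the load is negative and $\hat w$ is negative somewhere. Let $m$ be the modulus of continuity of $\hat w$. At time $t$, every subflow is supported in $\{\hat w\ge-m(t)\}$. Lemma 3.2 in $\{\hat w>-2m(t)\}$ gives

$$W(t)\le(\hat w+2m(t))^+.$$

But $w^*>\hat w>0$ at interior points near $\Gamma$. Hence $e(0+)>0$. ∎

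## 7 An example and concluding remarks

Let $\Omega$ be the unit disc, $F=-1$, and $g\in(0,1/4)$ a constant. The unconstrained membranes overlap in the disc of radius $r_0=\sqrt{1-4g}$. The true contact radius $r_*<r_0$ is determined by

$$g=\frac{1-r_*^2}4+\frac{r_*^2}2\log r_* .$$

For $r_*\le s\le r_0$, let $\psi_s=0$ in $B_s(0)$ and

$$\psi_s(x)=\frac{|x|^2-s^2}4+\Bigl(g-\frac{1-s^2}4\Bigr)\frac{\log(|x|/s)}{\log(1/s)}\qquad(s\le|x|\le1).$$

These functions are subsolutions, and $\psi_{r_*}=w^*$. For the Euclidean norm, the right side of

$$W(t)=\psi_{\max\{r_*,\,r_0-t\}}$$

is a subflow, and Lemma 3.2 shows that it dominates every other subflow. This proves the formula.

The corresponding formula for nearby constant loads depends continuously on the load and on $t$, so no exceptional values occur here. The Newton iterates unzip the membranes at unit speed, and $T_2(\varepsilon)\to r_0-r_*$ as $\varepsilon\to0$. Under (2.3), the total available time is only $O(\gamma_0^{-1/2}\log\gamma_0)$. For large $\gamma_0$ and an admissible start, the computed contact radius therefore stays near $r_0$, however many steps are taken.

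We close with the limits of these results. They concern the zero shift, and the iteration counts refer to a fixed tolerance. Theorem 2.1 does not exclude convergence with a finite sum in (2.4) for particular data, or for parameters adapted to the data through an inner stopping test. We have not determined when the set $\mathcal N$ is empty; the bounds in Theorem 2.3(a) hold in any case. The regime in which both $\gamma$ and $1/h$ are finite is not treated.
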